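# Robust Gaussian inference for the partial frontiers of DEA and other envelopment estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order-$m$ and quantile-type partial frontiers are the mean and the median of the Free Disposal Hull estimator computed from $m$ random firms. Their Gaussian theory rests on univariate order statistics and does not cover Data Envelopment Analysis (DEA). We develop such a theory for envelopment estimators defined by a convex program in $d-1$ unknowns; for DEA, $d$ is the number of inputs and outputs. The main result is a lower bound on the first Hoeffding projection that holds for every data distribution. It implies that the distribution function of the estimator over subsamples of size $m$ is asymptotically normal at levels between $1/4$ and $3/4$, uniformly over all data distributions, if $m\ge 2^{10}d^3$ and $d^2m/n\to0$. When there is no atom in that range, we obtain an asymptotically exact and locally optimal confidence interval for the median frontier. An explicit widening protects it against $o(n/(d^2m))$ arbitrary outliers. For directional DEA with bounded data and a mildly regular density, $d\log n$ can replace $d^2$, whereas normality can fail unless $dm/n\to0$. For a fixed distribution, under conditions on the convergence of the original estimator, we also obtain Gaussian inference for the mean frontier and the full frontier.

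*JEL classification:* C13; C14; D20

*Key words:* asymptotic normality, breakdown values, DEA, partial frontiers, U-statistics of growing degree.

## 1 Introduction

Efficiency analysis compares a firm with the boundary of the set of feasible production plans. This boundary is estimated from independent observations $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, of $p$ inputs and $q$ outputs with common law $P$. The standard estimators are the Free Disposal Hull (FDH) of Deprins et al (1984) and its convex counterpart, Data Envelopment Analysis (DEA; Charnes et al 1978). Both have non-normal limits, and one erroneous record can ruin either of them.

For FDH, partial frontiers remedy both defects. Cazals et al (2002) proposed the expected maximum output of $m$ firms, and Aragon et al (2005) a quantile. Daouia and Gijbels (2011) observed that, for suitably matched orders, these are the mean and the median of one random variable, the FDH estimate based on $m$ firms. They showed that the median version withstands outliers, and gave a confidence interval for it that needs no density estimate. They also studied normality when $m$ grows with $n$. That regime and its use for estimating the full frontier were pursued by Daouia et al (2012, 2019, 2021).

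This theory uses the fact that an FDH estimate is a maximum of independent scalars. A DEA estimate is the value of a linear program in which up to $p+q$ firms act jointly. Convex order-$m$ measures were proposed by Daraio and Simar (2007), but we know of no limit theory for them with growing $m$. The limit laws of Gijbels et al (1999) and Kneip et al (2008) for DEA itself need a fixed dimension, a positive density, a smooth curved frontier and clean data.

The mean–median description nevertheless makes sense for any estimator $V$. Let $V_m$ be its value on $m$ random firms. The distribution function of $V_m$ can be estimated by running $V$ over subsamples, which gives a U-statistic of degree $m$. The difficulty lies in the quantity
$$\zeta_m(t)=\operatorname{Var}\,\mathbb P(V_m\le t\mid Z_1).$$
Central limit theorems for growing degree require a lower bound on such a variance. Wager and Athey (2018) and Peng et al (2022) obtain one for certain trees and nearest-neighbor rules. Lam and Qian (2018) treat optimal values of sample averages. Envelopment estimators are not averages, and $\zeta_m(t)$ has no usable formula.

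We prove that convexity alone supplies the bound. For every estimator of the form (2.1) below, every law $P$ and every $m\ge2^{10}d^3$,
$$m\,\zeta_m(t)\ge 2^{-13}d^{-2}\qquad\text{whenever }\ \tfrac14\le\mathbb P(V_m\le t)\le\tfrac34 .$$
The proof bounds $m\zeta_m(t)$ from below by the reciprocal of the number of constraints that an algorithm must uncover to solve the program. It adapts the resampling argument of O'Donnell et al (2005) for decision trees, of which Last et al (2023) gave a Poisson version. To our knowledge, its use for subsampled convex programs is new.

Section 2 defines the partial frontiers and gives their robustness properties. Section 3 states the variance bound. Section 4 derives the normal approximation, the confidence interval and its optimality, and shows that the dimension must enter the conditions. Section 5 treats the mean frontier and the full frontier, and Section 6 concludes. All proofs are in the Appendix.

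## 2 Partial frontiers and robustness

We call $V$ an *envelopment estimator of dimension $d$* if, for every nonempty finite list $S$ of points of the sample space,
$$V(S)=\min_{\beta\in B}\ \max_{w\in S}f(\beta,w).\tag{2.1}$$
Here $B$ is a closed convex set of dimension at most $d-1$. Each $f(\cdot,w)$ is convex and lower semicontinuous with values in $]-\infty,\infty]$. The minimum is assumed to be finite, attained and measurable in $S$. With $w=(X,Y)$ and a reference unit $(x,y)$, the main examples are the following; (b) and (c) come from linear programming duality.

**(a)** The FDH frontier at $x$ has $d=1$ and $f=Y\mathbb 1(X\le x)$.

**(b)** The DEA frontier at $x$ has $d=p+1$, $B=\mathbb R^p_+$ and $f=\{Y+\beta'(x-X)\}_+$. It equals zero when $x$ is infeasible. The Farrell score with several outputs has $d=p+q$, $B=\{\beta\ge0:\beta_y'y=1\}$ and $f=\{\beta_y'Y+\beta_x'(x-X)\}_+$.

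**(c)** The directional DEA distance is the largest $s$ such that $(x-se_x,y+se_y)$ lies in the DEA set, for positive vectors $e_x,e_y$. It has $d=p+q$,
$$B=\{\beta\ge0:\beta_x'e_x+\beta_y'e_y=1\},\qquad f=\beta_x'(x-X)+\beta_y'(Y-y).$$

Weight restrictions shrink $B$. Infinite values of $f$ encode constraints, which covers constant returns to scale and the local polynomial envelopes of Hall et al (1998), truncated at zero.

Let $G_m$ be the distribution function of $V_m=V(Z_1,\ldots,Z_m)$, and write $G^{-1}(u)=\inf\{t:G(t)\ge u\}$. The *mean frontier* and the *median frontier* of order $m$ are
$$\xi_m=\mathbb E V_m,\qquad \tilde\xi_m=G_m^{-1}(1/2).$$
In case (a), with $P$ conditioned on $X\le x$, these are the two frontiers of Daouia and Gijbels (2011). For DEA, $G_m$ is a version of the convex hull probability studied by Cascos (2007) and Hayakawa et al (2023).

For $2\le m<n$ put
$$\hat G_{m,n}(t)=\binom nm^{-1}\sum_{|I|=m}\mathbb 1\{V(Z_i,\,i\in I)\le t\}.$$
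We estimate $\xi_m$ and $\tilde\xi_m$ by the mean $\hat\xi_{m,n}$ and the median $\tilde\xi_{m,n}$ of $\hat G_{m,n}$. Subsamples are thus drawn without replacement. Aggregation by the median goes back at least to Bühlmann (2003).

**Proposition 2.1.** *Replacing $k$ observations by arbitrary points changes $\hat G_{m,n}$ by at most $km/n$, uniformly in $t$. The replacement breakdown point of $\tilde\xi_{m,n}$ is at least $1/(2m)$. For the FDH and DEA frontiers, that of $\hat\xi_{m,n}$ is $1/n$.*

For FDH, a change of order is equivalent to a change of quantile level, because $G_m=G_1^m$. In general there is a two-sided substitute.

**Proposition 2.2.** *For all $P$, $t$ and $1\le m\le m'$,*
$$G_m(t)-d\log(m'/m)\le G_{m'}(t)\le G_m(t)^{m'/m}.$$

## 3 The influence of a single unit

The dimension enters our results through one number $K$. We say that $K$ is *admissible at $t$* in either of two cases.

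1. $K=d^2$. This choice requires no assumption.
2. $K=d\{1+\log(L/\varepsilon)\}$, where $B$ is compact, the values of $f$ on $B\times\operatorname{supp}P$ lie in an interval of length $L$, and $\varepsilon\in\,]0,L]$ satisfies $G_m(t)-G_m(t-\varepsilon)\le1/16$.

**Theorem 3.1.** *Let $V$ be an envelopment estimator of dimension $d$ and let $P$ be arbitrary. Suppose that $1/4\le G_m(t)\le3/4$, that $K$ is admissible at $t$, and that $m\ge2^{10}dK$. Then*
$$\frac{2^{-13}}{K}\le m\,\zeta_m(t)\le\frac14 .$$

In fixed dimension, $\zeta_m(t)$ therefore has exact order $1/m$. The frontier may have kinks or flat faces, and $P$ may be discrete, unbounded or dependent on $m$.

**Remark 3.1.** Consider example (c) with bounded data. Suppose that translating $P$ by $s(-e_x,e_y)$ moves it by at most $Ms$ in total variation. This holds for densities of bounded variation, and so allows a jump at the frontier. The translation adds $s$ to $V_m$, whence $G_m(t)-G_m(t-s)\le mMs$. Thus $G_m$ is continuous, and $K=d\{1+\log(16LMm)\}$ is admissible at every $t$. If $LM$ grows at most polynomially in $n$, then $K=O(d\log n)$.

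**Remark 3.2.** Some lower bound on $m$ is needed. Let $B$ be the unit simplex, let $f=\beta'w$, and let $P$ be uniform on the $d$ coordinate vectors. Then $V_m>0$ exactly when all of them are drawn. So $G_m(0)$ is near $1/2$ for some $m\sim d\log d$, while $\zeta_m(0)=0$ by symmetry.

The restriction can be dropped if the units in a set of probability $\kappa>0$ never affect $V$, as happens when only peers with $X\le x$ are used. In that case $m\zeta_m(t)\ge2^{-15}\kappa/K$ for every $m\ge2$.

## 4 Asymptotic properties

Let $\sigma^2(t)=m^2\zeta_m(t)/n$. Its jackknife estimator is
$$\hat\sigma^2(t)=\frac{n-1}n\sum_{i=1}^n\{\hat G^{(-i)}_{m,n}(t)-\hat G_{m,n}(t)\}^2,$$
where $\hat G^{(-i)}_{m,n}$ uses the subsamples that omit $Z_i$. We write $\Phi$ for the standard normal distribution function and $C$ for universal constants.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, for both $s=\sigma(t)$ and $s=\hat\sigma(t)$,*
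$$\sup_{u\in\mathbb R}\big|\mathbb P\{\hat G_{m,n}(t)-G_m(t)\le us\}-\Phi(u)\big|\le C\,(Km/n)^{1/3}.$$

To pass to the median frontier we exclude atoms near it:
$$G_m\text{ has no atom in }[G_m^{-1}(1/4),\,G_m^{-1}(3/4)].\tag{4.1}$$
For $z>0$ and an integer $k\ge0$, define
$$C_n=\big[\hat G_{m,n}^{-1}(\tfrac12-b_n),\ \hat G_{m,n}^{-1}(\tfrac12+b_n)\big],\qquad b_n=z\,\hat\sigma(\tilde\xi_{m,n})+km/n .$$
This is the analogue of the interval in Theorem 4.2 of Daouia and Gijbels (2011). It involves no density, curvature or rate of convergence.

**Theorem 4.2.** *Assume (4.1), let $K$ be admissible at $\tilde\xi_m$, and let $m\ge2^{10}dK$. Suppose that $C_n$ is computed after at most $k$ observations have been replaced by arbitrary points, which may depend on the whole sample. Then*
$$\mathbb P[\tilde\xi_m\in C_n]\ge2\Phi(z)-1-C\{(k+1)Km/n\}^{1/5}.$$
*If $k=0$, the coverage differs from $2\Phi(z)-1$ by at most $C(Km/n)^{1/5}$.*

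In fixed dimension, every order with $m\ge2^{10}d^3$ and $m=o(n)$ is allowed. The dimension may also grow with $n$. Suitable orders exist for $d=o(n^{1/5})$ in general, and for $d=o(n^{1/3}/\log^{2/3}n)$ in the setting of Remark 3.1.

Each end of $C_n$ is asymptotically optimal. We state this for the upper end; the lower end is symmetric. Call an upper confidence bound $T_n$ *locally valid* if
$$\liminf_{n\to\infty} Q_n^n\{T_n\ge\tilde\xi_m(Q_n)\}\ge\Phi(z)$$
for all laws $dQ_n=(1+\phi_n)\,dP$ with $n\int\phi_n^2\,dP$ bounded.

**Theorem 4.3.** *Let $P$, $V$, $d$ and $m$ depend on $n$ and satisfy the assumptions of Theorem 4.2, with $k=0$ and $Km/n\to0$. Put $\sigma=\sigma(\tilde\xi_m)$ and $t_u=G_m^{-1}(1/2+u\sigma)$.*

*(i) $\{G_m(\tilde\xi_{m,n})-1/2\}/\sigma\xrightarrow{d}\mathcal N(0,1)$.*

*(ii) The upper end of $C_n$ is locally valid. It exceeds $t_u$ with probability tending to $\Phi(z-u)$.*

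*(iii) Every locally valid bound satisfies $\liminf\mathbb P(T_n>t_u)\ge\Phi(z-u)$ for all $u\ge0$.*

If $P$, $V$ and $m$ are fixed and $G_m'(\tilde\xi_m)>0$, part (i) gives root-$n$ normality of $\tilde\xi_{m,n}$ itself.

For FDH, $m/n\to0$ suffices for normality whatever the number of inputs. The next theorem shows that this is false for DEA.

**Theorem 4.4.** *Let $d\to\infty$, $m\ge d$, $m/n\to0$ and $\liminf dm/n>0$. For directional DEA with $p+q=d$, there are laws $P_n$ and points $t_n$ such that, for large $n$, $1/4\le G_m(t_n)\le3/4$ and some $K=O(d\log d)$ is admissible at $t_n$, but no deterministic centering and scaling make $\hat G_{m,n}(t_n)$ converge to $\mathcal N(0,1)$.*

Thus, when $K=O(d\log n)$, the condition $Km/n\to0$ is sharp up to the logarithm.

**Remark 4.1.** The theorems concern averages over all subsamples. In practice one draws $R$ subsamples at random and solves one program for each. By the Dvoretzky–Kiefer–Wolfowitz inequality, for $m\le n/2$ this reproduces $\hat G_{m,n}$ and all the $\hat G^{(-i)}_{m,n}$ uniformly within $O_p(\sqrt{\log n/R})$, in any dimension.

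## 5 The mean frontier and the full frontier

In this section $P$ and $V$ are fixed. We write $\theta$ for the full frontier value or efficiency score that $V$ estimates.

**Theorem 5.1.** *Suppose that $V_1$ is bounded and that $V_m\le\theta$ almost surely for all $m$. Suppose that $a_m(\theta-V_m)$ has a nondegenerate limit law, for a regularly varying sequence $a_m\to\infty$. Let $\hat s$ be the jackknife standard error of $\hat\xi_{m,n}$. If $m\to\infty$ and $m/n\to0$, then*
$$(\hat\xi_{m,n}-\xi_m)/\hat s\xrightarrow{d}\mathcal N(0,1),$$
*and $\hat s$ has exact order $a_m^{-1}\sqrt{m/n}$ in probability.*

The form of the original limit law plays no role. For FDH, the hypothesis follows from the regular variation condition (4.4) of Daouia and Gijbels (2011). They asked for normality under that condition, and the theorem gives it for the subsampling estimator at all intermediate orders. For DEA, the hypothesis holds in the smooth models cited in Section 1, with $a_m=m^{2/(p+q+1)}$.

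For the full frontier we use the median, to retain robustness. Assume that, for a known $\gamma>0$ and an unknown $c>0$,
$$\rho_l:=\sup_{j\ge l}\big|j^\gamma(\theta-\tilde\xi_j)/c-1\big|\longrightarrow0\quad\text{as }l\to\infty.\tag{5.1}$$
This holds whenever $m^\gamma(\theta-V_m)$ has a limit law whose median is unique and positive. Following the idea of bias correction used for FDH by Daouia et al (2012), take a second order $l<m$ and put
$$\hat B_n=\frac{\tilde\xi_{m,n}-\tilde\xi_{l,n}}{(m/l)^\gamma-1}.$$

**Theorem 5.2.** *Assume (5.1), and assume (4.1) for all large orders. Let $l/m\to0$, $m/n\to0$ and $\rho_{l/2}+1/l=o(\sqrt{m/n})$. Suppose that at most $k=o(\sqrt{n/m})$ observations are replaced by arbitrary points. Then*
$$\mathbb P[\theta\in C_n+\hat B_n]\to2\Phi(z)-1,$$
*and the interval has length $O_p(m^{-\gamma}\sqrt{m/n})$.*

Such orders always exist: take $l=\lfloor\sqrt n\rfloor$ and let $m/n$ tend to zero slowly enough. How slowly depends on the unknown remainder in (5.1).

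## 6 Conclusions

Robustness and Gaussian inference are available for the median frontier of any estimator of the form (2.1). For the orders covered by Theorem 4.2, the only condition on the data is the absence of atoms in (4.1). The reason is that a convex program can be solved after uncovering few of its constraints, which forces single observations to have a substantial first-order effect.

Three questions remain open. For completely arbitrary laws, we have not closed the gap between the sufficient condition $d^2m/n\to0$ and the necessary condition $dm/n\to0$. Our constants and exponents are not optimized, and the accuracy of $C_n$ in small samples has not been studied. Finally, Theorem 5.2 provides no data-driven choice of the two orders.

## Appendix: lemmas and proofs

### A Robustness and the variance bound

Let $\beta(S)$ be the minimizer of least norm in (2.1). A point $w$ *violates* $S$ if $f(\beta(S),w)>V(S)$. The first lemma is the standard sampling lemma for convex programs (Gärtner and Welzl 2001; Calafiore and Campi 2005).

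**Lemma A.1.** *(i) Every list $S$ has a sublist of at most $d$ entries, called a basis, such that all sublists containing it have the same $V$ and $\beta$ as $S$.*

*(ii) $\mathbb P(V_{j+1}\ne V_j)\le d/(j+1)$.*

*(iii) Let $S$ consist of fixed points and $j\ge1$ independent draws from a finitely supported law. A further draw violates $S$ with probability at most $d/(j+1)$.*

**Proof** In $\operatorname{aff}(B)\times\mathbb R$, consider the convex sets $E_w=\{(\beta,s):\beta\in B,\ f(\beta,w)\le s\}$ for $w\in S$, together with
$$E_0=\{s<V(S)\}\cup\{s=V(S),\ \|\beta\|<\|\beta(S)\|\}.$$
Their intersection is empty. By Helly's theorem, at most $d+1$ of them already have empty intersection. One of these is $E_0$, because the others share the point $(\beta(S),V(S))$. The remaining ones give a basis, which proves (i).

Hence at most $d$ entries of a list have the property that deleting them changes $(V,\beta)$. Parts (ii) and (iii) follow by exchangeability of the $j+1$ draws. $\square$

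**Proof of Proposition 2.1** A fraction at most $km/n$ of the subsamples contains a replaced point. If $km/n<1/2$, the new median therefore stays within the range of the original subsample values. For the mean, replace one unit by $(x,Y^*)$. Then $V\ge Y^*$ on a fraction $m/n$ of the subsamples and $V\ge0$ on the rest, and we let $Y^*\to\infty$. $\square$

**Proof of Proposition 2.2** The first inequality follows by summing Lemma A.1(ii) over $m\le j<m'$.

For the second we use the inequality of Finner (1992): if each of several independent variables enters at most $m$ of the nonnegative functions $F_i$, then $\mathbb E\prod F_i\le\prod(\mathbb EF_i^m)^{1/m}$. Arrange $m'$ observations on a circle. Let $F_i$ indicate that $V\le t$ on the $m$ consecutive observations starting at $i$. Since $V_{m'}\le t$ forces all $F_i=1$, the result follows. $\square$

In the next two lemmas $P$ has finite support. An *inspection* of $Z=(Z_1,\ldots,Z_m)$ is a procedure with a bounded number of steps. At each step it uses the previous answers and independent randomness to choose an undisclosed index $i$ and a set $A$. It then asks whether $Z_i\in A$. If so, the value of $Z_i$ is *disclosed*. Let $N$ be the total number of disclosures; negative answers are not counted.

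**Lemma A.2.** *Let $m\ge2$ and $h=\psi\circ V$, with $\psi$ nondecreasing. Put $\zeta=\operatorname{Var}\mathbb E[h(Z)\mid Z_1]$ and $\delta=\mathbb E\psi(V_m)-\mathbb E\psi(V_{m-1})$. Let $Z'$ be an independent copy of $Z$. For any inspection with output $\hat h$,*
$$\mathbb E|h(Z)-h(Z')|\le2\,\mathbb E|h(Z)-\hat h|+4\delta\,\mathbb EN+2(m\zeta\,\mathbb EN)^{1/2}.$$

**Proof** Take $Z'$ independent of the inspection. Let $\mathcal F_s$ be generated by the auxiliary randomness and the first $s$ answers. Let $R_i^s$ be the union of the sets tried on index $i$ in these steps. Define
$$W_i^s=\begin{cases}Z_i'&\text{if }Z_i\in R_i^s\text{ or }Z_i'\in R_i^s,\\ Z_i&\text{otherwise.}\end{cases}$$
In the first case we say that $i$ has switched. Each index switches at most once, and $W^0=Z$.

*The law of $W^s$.* Given $\mathcal F_s$, the pairs $(Z_i,Z'_i)$ are independent over $i$. If $i$ is disclosed, then $W_i^s=Z_i'$ has law $P$. Otherwise $Z_i$ has law $P$ conditioned on the complement of $R_i^s$. It is substituted for $Z'_i$ exactly when $Z_i'$ falls in that complement, so $W_i^s$ again has law $P$. Thus $W^s$ has law $P^m$ and is independent of $\mathcal F_s$.

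In particular, the final vector $W$ is independent of $\hat h$, so $\mathbb E|\hat h-h(Z')|=\mathbb E|\hat h-h(W)|$. Two applications of the triangle inequality give
$$\mathbb E|h(Z)-h(Z')|\le2\,\mathbb E|h(Z)-\hat h|+\mathbb E|h(Z)-h(W)|.\tag{A.1}$$

*The effect of a switch.* Put $D(w)=\mathbb Eh(w,Z_2,\ldots,Z_m)-\mathbb Eh(Z_2,\ldots,Z_m)$. Then $D(Z_1)$ has mean $\delta$ and variance $\zeta$. Adding a point cannot decrease $h$, so for any list $S$,
$$|h(S,w)-h(S,w')|\le\{h(S,w)-h(S)\}+\{h(S,w')-h(S)\}.$$
Condition on $\mathcal F_{s-1}$, which fixes the index $i$ examined at step $s$. Only coordinate $i$ can change at this step, and whether it switches depends only on $(Z_i,Z_i')$. The other coordinates of $W^{s-1}$ have law $P^{m-1}$ and are independent of that pair. Hence
$$\mathbb E|h(W^s)-h(W^{s-1})|\le\mathbb E\big[\{D(Z_i)+D(Z_i')\}\mathbb 1(i\text{ switches at step }s)\big].$$
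Let $E_i$ be the event that $i$ ever switches, and put $\Lambda=\sum_i\mathbb P(E_i)$. Summing over $s$, centering $D$ and applying the Cauchy–Schwarz inequality, we get
$$\mathbb E|h(Z)-h(W)|\le\sum_{i=1}^m\mathbb E\big[\{D(Z_i)+D(Z_i')\}\mathbb 1_{E_i}\big]\le2\delta\Lambda+(2m\zeta\Lambda)^{1/2}.\tag{A.2}$$

*The number of switches.* Suppose that $A$ is tried on index $i$, whose current excluded set is $R$. The mass of the excluded set grows by $P(A\setminus R)$. The conditional probability of disclosure is $P(A\setminus R)/\{1-P(R)\}$, which is at least as large. For the final set $R_i$ it follows that
$$\mathbb P(Z_i'\in R_i)=\mathbb EP(R_i)\le\mathbb P(Z_i\in R_i).$$
Therefore $\Lambda\le2\,\mathbb EN$, and (A.1)–(A.2) give the result. $\square$

We use two inspections. The first combines simulation from the conditional law with a counting argument of Clarkson (1995). The second is the center of gravity method of Levin (1965).

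**Lemma A.3.** *(i) For each integer $r\ge1$ there is an inspection with $\mathbb EN\le rd$ whose output $\hat V$ has the law of $V_m$ and satisfies $\mathbb P(\hat V\ne V_m)\le2d/r$.*

*(ii) Let $B$ be compact, let the values of $f$ on $B\times\operatorname{supp}P$ lie in an interval of length $L$, and let $0<\varepsilon\le L$. There is an inspection with $N\le N_0:=\lceil3d\{1+\log(L/\varepsilon)\}\rceil$ that decides correctly whether $V_m\le t$, unless $t-\varepsilon<V_m\le t$.*

**Proof** (i) We run $r$ rounds, in each of which one set is tried on all undisclosed indices. Given the past, the undisclosed points at the start of a round are then independent, with law $P$ conditioned to avoid the sets already tried. In round $j$, form a list $S_j$ from the disclosed points and from fresh draws of this conditional law in place of the others. Then try the set of violators of $S_j$. By Lemma A.1(iii), each round discloses at most $d$ points on average.

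Given the past, $S_j$ and $Z$ are independent and identically distributed. Thus $V(S_j)$ has the law of $V_m$, and
$$\mathbb P\{V(S_j)\ne V_m\}=2\,\mathbb P\{V(S_j)<V_m\}.$$
Fix a basis of $Z$. If $V(S_j)<V_m$, some member $Z_i$ of this basis has $f(\beta(S_j),Z_i)\ge V_m>V(S_j)$. This point violates $S_j$, so it was not yet disclosed, and it is disclosed in round $j$. Hence $V(S_j)<V_m$ in at most $d$ rounds. Output $\hat V=V(S_J)$, with $J$ uniform on $\{1,\ldots,r\}$.

(ii) Let $B'$ be the set of $\beta\in B$ with $f(\beta,Z_i)\le t$ for all disclosed $i$. Volumes are taken in $\operatorname{aff}(B)$. If $B'$ has volume zero, or if $N_0$ points are disclosed, answer $V_m>t$. Otherwise let $\bar\beta$ be the centroid of $B'$, and ask the undisclosed indices in turn whether $f(\bar\beta,Z_i)>t$. At the first disclosure, update $B'$ and repeat. If there is no disclosure, answer $V_m\le t$, which is then correct.

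After a disclosure, the new convex set $B'$ omits $\bar\beta$. Each side of a hyperplane through the centroid of a convex body carries at least $1/e$ of its volume (Grünbaum 1960). So each disclosure multiplies the volume by at most $1-1/e$.

If $V_m\le t-\varepsilon$, convexity shows that $B'$ always contains $\beta(Z)+(\varepsilon/L)(B-\beta(Z))$. The relative volume of this set is at least $(\varepsilon/L)^d>(1-1/e)^{N_0}$. The answer $V_m>t$ is therefore never given in that case. $\square$

**Proof of Theorem 3.1 and Remark 3.2** The upper bound is Hoeffding's inequality $m\zeta\le\operatorname{Var}h$.

For the lower bound take $h=\mathbb 1(V>t)$ and $\bar N=\min(m,32K)$. If $K=d^2$, use Lemma A.3(i) with $r=32d$ and put $\eta=1/16$. Otherwise use Lemma A.3(ii) and put $\eta=G_m(t)-G_m(t-\varepsilon)$. For finitely supported $P$, Lemma A.2 gives
$$2G_m(t)\{1-G_m(t)\}\le2\eta+4\delta\bar N+2(m\zeta\bar N)^{1/2}.\tag{A.3}$$
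Both sides are continuous functions of expectations of bounded functions of at most $2m$ independent observations. By the strong law for V-statistics, these expectations converge along almost every sequence of empirical measures of $P$. Hence (A.3) holds for arbitrary $P$.

The left side of (A.3) is at least $3/8$ and $2\eta\le1/8$, so
$$\tfrac14\le4\delta\bar N+2(m\zeta\bar N)^{1/2}.$$
By Lemma A.1(ii), $\delta\le d/m$. If $m\ge2^{10}dK$, the first term is at most $1/8$. Then $32Km\zeta\ge2^{-8}$, as required.

In the setting of Remark 3.2, $D$ vanishes on a set of probability $\kappa$, so $\zeta\ge\kappa\delta^2$. Since $\bar N\le m$, we obtain $1/4\le6(m\zeta\bar N/\kappa)^{1/2}$, which gives the stated bound. $\square$

### B Asymptotics

For an array $a=(a_I)_{|I|=m}$, let $\bar a$ be its average and $\bar a_{-i}$ its average over the sets omitting $i$. Define the seminorm $J$ by $J(a)^2=\frac{n-1}n\sum_i(\bar a_{-i}-\bar a)^2$. The next lemma collects standard calculations.

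**Lemma B.1.** *Let $2\le m\le n/2$.*

*(i) $J(a)^2\le2(m/n)\,\overline{a^2}$.*

*(ii) Let $U_n$ be the U-statistic with a square-integrable symmetric kernel $h$ of degree $m$, and let $\hat s$ be its jackknife standard error. Put $g(w)=\mathbb E[h\mid Z_1=w]-\mathbb Eh$, and let $s_g^2$ be the sample variance of the $g(Z_i)$. Then*
$$\mathbb E\Big\{U_n-\mathbb Eh-\frac mn\sum_{i=1}^ng(Z_i)\Big\}^2\le\frac{m^2}{n^2}\operatorname{Var}h,\qquad\mathbb E\Big(\hat s-\frac{ms_g}{\sqrt n}\Big)^2\le\frac{4m^2}{n^2}\operatorname{Var}h .$$

**Proof** (i) Let $I$ be uniform and $\chi_i=\mathbb 1(i\in I)$. Then $\bar a_{-i}-\bar a=-\operatorname{Cov}(a_I,\chi_i)/(1-m/n)$. The covariance matrix of $\chi$ has largest eigenvalue $m(1-m/n)/(n-1)$. Hence $J(a)^2\le m\operatorname{Var}(a_I)/(n-m)$.

(ii) The Hoeffding decomposition (Serfling 1980, Chapter 5) gives
$$\operatorname{Var}U_n=\sum_{j=1}^mv_j\binom mj\Big/\binom nj,\qquad v_j\ge0,\quad\sum_jv_j=\operatorname{Var}h.\tag{B.1}$$
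The term $j=1$ is the linear part. The first bound follows from $\binom mj/\binom nj\le(m/n)^j$.

By symmetry, $\mathbb E\hat s^2=(n-1)(\operatorname{Var}U_{n-1}-\operatorname{Var}U_n)$. This multiplies the $j$th term of (B.1) by $j(n-1)/(n-j)\le2j$. Apply the identity to $h$ minus its linear part, and use $j(m/n)^j\le2(m/n)^2$ for $j\ge2$. The linear part has $J=ms_g/\sqrt n$, so the triangle inequality for $J$ gives the second bound. $\square$

**Proof of Theorem 4.1** Let $g=g_t$ be the projection of $\mathbb 1(V\le t)$, so that $|g|\le1$. Write $\zeta=\zeta_m(t)$, $\sigma=\sigma(t)$ and
$$\Delta=\frac1{n\zeta},\qquad T=\frac{\hat G_{m,n}(t)-G_m(t)}\sigma,\qquad T_0=\frac1{\sqrt{n\zeta}}\sum_{i=1}^ng(Z_i).$$
Note that $m/n=\sigma\sqrt\Delta$. By Theorem 3.1, $4m/n\le\Delta\le2^{13}Km/n$. We may assume that $\Delta$ is small, since otherwise the claim is trivial.

As $\mathbb E|g|^3\le\zeta$, the Berry–Esseen theorem puts $T_0$ within $C\sqrt\Delta$ of $\Phi$ in Kolmogorov distance. Also $\operatorname{Var}(s_g^2/\zeta)\le\mathbb Eg^4/(n\zeta^2)\le\Delta$. Lemma B.1(ii) now gives
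$$\mathbb E(T-T_0)^2\le\Delta,\qquad\mathbb E\{\hat\sigma(t)/\sigma-1\}^2\le9\Delta.\tag{B.2}$$
Outside an event of probability $10\Delta/\eta^2$, both differences are at most $\eta$ in absolute value. For $\eta\le1/2$ we have $\sup_u|\Phi(u\pm\eta|u|\pm\eta)-\Phi(u)|\le C\eta$. Take $\eta=\Delta^{1/3}$. $\square$

**Proof of Theorem 4.2** We use the preceding notation at $t_0=\tilde\xi_m$, where $G_m(t_0)=1/2$. Write $\hat G$ for the statistic of the clean sample. Let $\hat t$ and $\hat\sigma^*$ be the median and the standard error at $\hat t$ computed from the contaminated sample. We may assume that $\eta=\{(k+1)\Delta\}^{1/5}$ is small, so that $km/n\le1/8$.

Let $H$ be the interval in (4.1). Almost surely, no two disjoint subsamples give the same value in $H$. The subsamples sharing any one such value thus intersect pairwise. For $n\ge2m$, a pairwise intersecting family of $m$-subsets has at most $\binom{n-1}{m-1}$ members (Erdős et al 1961). So the jumps of $\hat G$ in $H$ are at most $m/n$.

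Since $\operatorname{Var}\hat G(t)\le m/(4n)$ for all $t$, we have $\hat t\in H$ outside an event of probability $Cm/n$. In that case Proposition 2.1 and the bound on the jumps give $|\hat G(\hat t)-1/2|\le(k+1)m/n$. The indicator arrays defining $\hat\sigma^*$ and the clean $\hat\sigma(t_0)$ therefore differ on a fraction at most $(2k+1)m/n+\sigma|T|$ of the subsamples. By Lemma B.1(i),
$$\{\hat\sigma^*-\hat\sigma(t_0)\}^2/\sigma^2\le2(2k+1)\Delta+2\sqrt\Delta\,|T| .$$
Moreover $\mathbb P(\sqrt\Delta|T|>\eta^2)\le2\Delta/\eta^4\le2\eta$. Together with (B.2), this yields
$$\mathbb P(|\hat\sigma^*/\sigma-1|>C\eta)\le C\eta.\tag{B.3}$$

By Proposition 2.1, $t_0\in C_n$ whenever $\sigma|T|<z\hat\sigma^*$. Conversely, if $k=0$, then $t_0\in C_n$ implies $\sigma|T|\le z\hat\sigma^*$, because $\hat G$ almost surely has no jump at $t_0$. Both claims follow from (B.3) and Theorem 4.1. $\square$

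**Proof of Theorem 4.3** Here $\Delta\to0$, so $m/n=o(\sigma)$. For bounded $u$ we have $G_m(t_u)=1/2+u\sigma$. Hoeffding's inequality, applied to the difference of two indicators, gives
$$(m^2/n)\,\mathbb E(g_{t_u}-g_{t_0})^2\le(m/n)|u|\sigma=o(\sigma^2).\tag{B.4}$$
Hence, by Lemma B.1(ii),
$$\hat G(t_u)=\tfrac12+\sigma\{u+T_0+o_p(1)\}.\tag{B.5}$$
Thus $\mathbb P(\tilde\xi_{m,n}\le t_u)\to\Phi(u)$, which proves (i). By (B.3), the upper end of $C_n$ exceeds $t_u$ exactly when $T_0<z-u+o_p(1)$. This proves the second assertion of (ii).

Now let $dQ=(1+\phi)\,dP$ with $\|\phi\|_2^2=O(1/n)$. The function $\prod_{i\le m}\{1+\phi(Z_i)\}-1-\sum_{i\le m}\phi(Z_i)$ has squared norm
$$(1+\|\phi\|_2^2)^m-1-m\|\phi\|_2^2=O(m^2/n^2).$$
Put $\mu=m\,\mathbb E[g_{t_0}\phi]/\sigma$, which is bounded. With (B.4), the distribution function of $V_m$ under $Q$ satisfies
$$G_m^Q(t_u)=G_m(t_u)+m\,\mathbb E[g_{t_u}\phi]+O(m/n)=\tfrac12+\sigma\{u+\mu+o(1)\}.$$
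So for every $\epsilon>0$, eventually $t_{-\mu-\epsilon}<\tilde\xi_m(Q)\le t_{-\mu+\epsilon}$.

The likelihood ratio of $Q^n$ to $P^n$ has bounded second moment, so all $o_p(1)$ terms remain $o_p(1)$ under $Q^n$. Under $Q^n$, the variable $T_0$ has mean $\mu$ and variance $1+O(\sqrt\Delta)$, and its summands are bounded by $\sqrt\Delta$. Thus $T_0-\mu$ is asymptotically standard normal. The upper end of $C_n$ then exceeds $t_{-\mu+\epsilon}$ with probability tending to $\Phi(z-\epsilon)$. This proves local validity.

For (iii), fix $\tau>u$ and take $\phi=-\tau g_{t_0}/\sqrt{n\zeta}$, which tends to zero uniformly. Then $\mu=-\tau$, so eventually $\tilde\xi_m(Q)>t_u$, and $\liminf Q^n(T_n>t_u)\ge\Phi(z)$. The log-likelihood ratio is $-\tau T_0-\tau^2/2+o_p(1)$. The Neyman–Pearson lemma gives $\liminf\mathbb P(T_n>t_u)\ge\Phi(z-\tau)$. Let $\tau\downarrow u$. $\square$

**Proof of Theorem 4.4** *Construction.* In example (c), take all entries of $e_x$ and $e_y$ equal to one and use the coordinates $w=(x-X,Y-y)$. Then $B$ is the unit simplex and $f=\beta'w$. We use three kinds of units: the *idle* unit $(-1,\ldots,-1)$, the *top* unit $(1,\ldots,1)$, and the differences $\mathbf e_i-\mathbf e_j$ of distinct coordinate vectors. We regard the latter as *arcs* of a directed graph on $d$ vertices.

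If a list contains the top unit or a directed cycle, then $V\ge0$. Otherwise, taking $\beta$ proportional to the ranks $0,\ldots,d-1$ in a topological order shows that $V\le-2/d^2$. Put $t_n=-1/d^2$. The second choice of $K$ is then admissible with $L=2$ and $\varepsilon=1/d^2$.

Let $\lambda=0.77$. Let $P_0$ produce a uniform arc with probability $\lambda d/m$, and the idle unit otherwise. Let $P_n$ be the mixture of $P_0$ and the top unit with weights $1-1/n$ and $1/n$.

*The level.* Let $\pi$ be the probability that $m$ draws from $P_0$ contain no cycle. The expected number of cycles is at most $\frac d{d-1}\sum_{j\ge2}\lambda^j/j$, whose limit is below $0.71$. By the method of moments, the number of cycles of length two is asymptotically Poisson with mean $\lambda^2/2$, and $e^{-\lambda^2/2}<0.745$. Therefore $\pi$ and $G_m(t_n)=(1-1/n)^m\pi$ eventually lie in $[1/4,3/4]$.

*The variance without top units.* An added arc can close a cycle only if the other draws contain a return path. This has probability at most $\sum_{j\ge1}\lambda^j/(d-1)$. An added idle unit has no effect. So under $P_0$ we have $m\zeta_m(t_n)\le\lambda d\cdot O(d^{-2})=O(m/n)$.

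Let $U_n$ denote $\hat G_{m,n}(t_n)$ computed from draws of $P_0$. By (B.1), $\operatorname{Var}U_n=O(m^2/n^2)$. Since $m/n\to0$, the same formula shows that, for fixed $j$,
$$\mathbb E(U_{n-j}-U_n)^2=\operatorname{Var}U_{n-j}-\operatorname{Var}U_n=o(m^2/n^2).$$

*The limit.* Under $P_n$, the statistic $\hat G_{m,n}(t_n)$ has the law of $\binom{n-M}m\binom nm^{-1}U_{n-M}$, where $M$ is an independent binomial $(n,1/n)$ variable. In this representation,
$$\frac nm\{\hat G_{m,n}(t_n)-\pi\}=-\pi M+\frac nm(U_n-\pi)+o_p(1).$$
Along a subsequence, the right side converges to the sum of a nonzero multiple of a Poisson variable and an independent variable. By Cramér's theorem, a sum of two independent variables is normal only if both are. The limit is thus nondegenerate and not normal. The convergence of types theorem excludes a normal limit under any other normalization. $\square$

**Proof of Theorem 5.1** *Moments.* Choose $c_1$ such that $\mathbb P\{a_l(\theta-V_l)>c_1\}$ is at most $1/2$ for all $l$, and is zero for $l=1$. For $1\le j\le m$, take $j$ disjoint blocks of $l=\lfloor m/j\rfloor$ observations. The value $V_m$ is at least the value of $V$ on each block. Regular variation gives $a_m/a_l\le c_2j^A$ for constants $c_2$ and $A>0$. Hence
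$$\mathbb P\{a_m(\theta-V_m)>c_1c_2j^A\}\le2^{-j},$$
and this probability is zero for $j\ge m$. Every moment of $h=a_m(V_m-\theta)$ is therefore bounded in $m$.

*The projection.* For the inspection in Lemma A.3(i), the Cauchy–Schwarz inequality gives $\mathbb E|h-\hat h|\le2(2d\operatorname{Var}h/r)^{1/2}$. Lemma A.2 then yields
$$\mathbb E|h(Z)-h(Z')|\le4(2d\operatorname{Var}h/r)^{1/2}+4\delta rd+2(m\zeta rd)^{1/2}.$$
For each $m$ the kernel is bounded, so this extends to arbitrary $P$ in the same way as (A.3). The left side has a positive limit. By Lemma A.1(ii) and the moment bounds, $\delta=O(m^{-1/2})$. Choosing $r$ large and fixed, we conclude that $m\zeta$ is bounded away from zero. It is bounded above by $\operatorname{Var}h$.

*Normality.* The map $h\mapsto(\mathbb E[h\mid Z_i]-\mathbb Eh)_{i\le m}$ has norm at most one from $L^2$ to $\ell^2(L^2)$, and at most two from $L^\infty$ to $\ell^\infty(L^\infty)$. The Riesz–Thorin theorem gives $m\,\mathbb Eg^4\le4\,\mathbb Eh^4$. Hence $\mathbb Eg^4/(n\zeta^2)=O(m/n)$. This is Lyapounov's condition for the linear part, and it also shows that $s_g^2/\zeta\to1$ in probability. Both remainders in Lemma B.1(ii) are $O_p(m/n)$, which is negligible compared with $m\sqrt{\zeta/n}\asymp\sqrt{m/n}$. $\square$

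**Proof of Theorem 5.2** For a large order $j$ and $0<\epsilon\le1/4$, put $j_-=\lfloor j(1-\epsilon)\rfloor$ and $j_+=\lceil j(1+\epsilon)\rceil$. By (4.1) and the upper bound in Proposition 2.2,
$$G_j(\tilde\xi_{j_-})\le2^{-j/j_-}\le\tfrac12-\tfrac\epsilon4,\qquad G_j(\tilde\xi_{j_+})\ge2^{-j/j_+}\ge\tfrac12+\tfrac\epsilon4 .$$
Take $j\in\{l,m\}$ and $\epsilon=A\sqrt{j/n}$. The clean statistic $\hat G_{j,n}(t)$ has variance at most $j/(4n)$, and contamination changes it by $o(\sqrt{j/n})$. So $\tilde\xi_{j_-}\le\tilde\xi_{j,n}\le\tilde\xi_{j_+}$ with limiting probability at least $1-C/A^2$. By (5.1),
$$\theta-\tilde\xi_{j,n}=cj^{-\gamma}(1+e_j),\qquad e_j=O_p\big(\sqrt{j/n}+1/j+\rho_{j/2}\big).$$
The same argument applies to the ends of $C_n$, since $b_n=O_p(\sqrt{m/n})$ by (B.3). This gives the bound on the length.

Let $\Gamma=(m/l)^\gamma$, which tends to infinity. We have $e_l=o_p(\sqrt{m/n})$ and $e_m=O_p(\sqrt{m/n})$. Hence
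$$\hat B_n=cm^{-\gamma}\Big(1+\frac{\Gamma e_l-e_m}{\Gamma-1}\Big)=cm^{-\gamma}\{1+o_p(\sqrt{m/n})\}.$$
Now define $m_\pm$ with $\epsilon=\eta\sqrt{m/n}$, for an arbitrary fixed $\eta>0$. By (5.1), $\theta-\hat B_n$ lies between $\tilde\xi_{m_-}$ and $\tilde\xi_{m_+}$ with probability tending to one. The lower bound in Proposition 2.2 then gives
$$|G_m(\theta-\hat B_n)-\tfrac12|\le d\log(m_+/m_-)\le3d\eta\sqrt{m/n}$$
for large $n$. Theorem 3.1 shows that $\sigma\asymp\sqrt{m/n}$. As $\eta$ is arbitrary, for every $u>0$ we have $t_{-u}<\theta-\hat B_n<t_u$ with probability tending to one.

Finally, $km/n=o(\sigma)$. By (B.5) and Proposition 2.1, the contaminated $\hat G_{m,n}$ and its left limit at $\theta-\hat B_n$ both equal $1/2+\sigma\{T_0+o_p(1)\}$. By (B.3), $b_n=\sigma\{z+o_p(1)\}$. The coverage probability therefore tends to $2\Phi(z)-1$. $\square$
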